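\documentclass[11pt,leqno]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\def\R{\mathbb{R}}
\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\def\Pr{\mathop{\mathrm{I\!P}}\nolimits}
\def\GG{\mathcal{G}}
\def\LL{\mathcal{L}}
\def\NN{\mathcal{N}}
\def\eps{\epsilon}
\def\vol{\mathrm{vol}}
\def\logit{\mathop{\mathrm{logit}}}

\begin{document}

\title{Lower Bounds for Stochastic Search in\\Linear Regression with Log-Concave Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider linear regression with an intercept, a fixed number $d$ of bounded, standardized covariates and i.i.d.\ errors with a fixed log-concave density $f$. \cite{DSS2013} proposed maximizing the profile likelihood over $B_n\to\infty$ bootstrap replicates of the least squares estimator. For every $f$ we find the critical search size $B_n^*$: the maximal log-likelihood is reached up to $o_p(1)$ if and only if $B_n/B_n^*\to\infty$. This size is bounded exactly when $f$ has finite Fisher information, and it has order $n^{d/2}$ for uniform or exponential errors. If $B_n/B_n^*\to0$, a search with ordinary bootstrap weights doubles the asymptotic variance of the least squares intercept. For discontinuous $f$, other search sets containing a point within $o_p(n^{-1/2})$ of the true parameter lead to errors arbitrarily close to order $n^{-1/4}$.
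\end{abstract}

\textbf{AMS subject classifications:} \ 62G05, 62G09, 62G20, 62J05.

\section{Introduction}

The profile likelihood in linear regression with log-concave errors is easy to evaluate but hard to maximize. Following \cite{BM1987}, \cite{DSS2013} maximize it over a finite random set. They prove that $B_n$ exchangeably weighted least squares estimators include a point within $o_p(n^{-1/2})$ of the true parameter, however slowly $B_n\to\infty$. They also remark that, for search sets with this approximation property, $n^{1/2}$-consistency would pass from the maximum likelihood estimator (MLE) to the search estimator. Their limit theorems concern the candidate closest to the truth. We know of no result on the distribution of the candidate which the likelihood selects; see \citet[Section~10.3]{S2018} for a later account of the method.

This paper shows that the approximation property suffices only when the error density has finite Fisher information. Otherwise the likelihood is much steeper in the slopes than in the intercept. A small search then selects a candidate by its slopes alone and inherits the resampling noise in its intercept. We work with a fixed number of bounded, standardized covariates and an arbitrary fixed log-concave density. Section~\ref{sec:model} describes the shape of the profile likelihood. Section~\ref{sec:search} gives the critical search size, a lower bound for all linear resampling schemes, and the exact rate guaranteed by the approximation property. Section~\ref{sec:proofs} contains the proofs.

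\section{The profile likelihood for log-concave errors}
\label{sec:model}

For fixed $d\ge1$ and $n\ge d+2$ we observe
$$
 Y_{ni} \ = \ \mu_n+\beta_n^\top z_{ni}+\eps_{ni}, \qquad 1\le i\le n,
$$
with unknown $\theta_n=(\mu_n,\beta_n)\in\R\times\R^d$. Two conditions are assumed throughout:\\[1ex]
(A.1) \ The errors are independent with a fixed log-concave density $f$, mean $0$ and variance $\sigma^2$.\\[1ex]
(A.2) \ The vectors $z_{ni}$ are nonrandom, and for a constant $\alpha\ge1$,
$$
 \sum_{i=1}^n z_{ni}=0,\qquad \frac1n\sum_{i=1}^n z_{ni}z_{ni}^\top=I,\qquad \|z_{ni}\|\le\alpha .
$$
Thus $\mu_n$ is the mean response, and its least squares estimator is the sample mean $\bar Y_n$. We write $Y_n$ for the response vector and $X_n$ for the design matrix with rows $x_{ni}^\top=(1,z_{ni}^\top)$.

\paragraph{Maximum likelihood estimation.}
The profile log-likelihood is
$$
 L_n(\mu,\beta) \ := \ \sup_g \sum_{i=1}^n\log g(Y_{ni}-\mu-\beta^\top z_{ni}),
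$$
where $g$ ranges over the log-concave densities with mean zero. \cite{DSS2011} showed that an MLE $\tilde\theta_n=(\tilde\mu_n,\tilde\beta_n)$ exists almost surely and is consistent, and that $\mu=\bar Y_n$ is optimal for every $\beta$. We define
$$
 M_n(h):=L_n(\bar Y_n,\beta_n+h), \qquad \Lambda_n(\eta):=L_n(\tilde\theta_n)-L_n(\eta),
$$
and call $\Lambda_n(\eta)$ the deficit of $\eta\in\R^{d+1}$.

\paragraph{A modulus of the error density.}
Let $Q$ be the quantile function of $f$. The function $J:=f\circ Q=1/Q'$ is positive and concave on $(0,1)$ \citep{B1996}. With $m(u):=\min(u,1-u)$ and $\lambda:=J/m$ we set
$$
 H(s) \ := \ \int_0^1\min\bigl(1,s^2\lambda(u)^2\bigr)\,du ,
$$
and define $\omega_n$, $B_n^*$ and $\rho_n$ by
$$
 nH(\omega_n)=1,\qquad B_n^*:=(n^{1/2}\omega_n)^{-d},\qquad \rho_n:=H(n^{-1/2})^{1/2}.
$$
The Fisher information $I(f)$ equals $\int J'^2$ if $J(0+)=J(1-)=0$, and is infinite otherwise. By $|J'|\le\lambda$ and Hardy's inequality, it is finite if and only if $\int\lambda^2=\lim_{s\downarrow0}H(s)/s^2$ is finite. Hence $B_n^*$ and $n^{1/2}\rho_n$ are bounded if $I(f)<\infty$, and both tend to infinity otherwise.

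If $f$ is discontinuous, then $J$ has a positive limit at $0$ or $1$. For a centered gamma density with shape $\gamma$, $\lambda(u)$ has order $u^{-1/\gamma}$. This gives the following orders of magnitude:
$$
\begin{array}{l|cccc}
 f & H(s) & \omega_n & B_n^* & \rho_n\\ \hline
 \text{discontinuous} & s & n^{-1} & n^{d/2} & n^{-1/4}\\
 \text{gamma, }1<\gamma<2 & s^\gamma & n^{-1/\gamma} & n^{d/\gamma-d/2} & n^{-\gamma/4}\\
 \text{gamma, }\gamma=2 & s^2\log(1/s) & (n\log n)^{-1/2} & (\log n)^{d/2} & (n^{-1}\log n)^{1/2}\\
 I(f)<\infty & s^2 & n^{-1/2} & 1 & n^{-1/2}
\end{array}
$$
These values of $\omega_n$ are the rates familiar from parametric location models \citep{IH1981}.

\paragraph{Shape of the profile likelihood.}
Although the density is refitted for each parameter value, $H$ governs the increments of $M_n$.

\begin{Theorem}
\label{thm:shape}
\textbf{(a)} There are constants $C,s_o>0$ with the following property. For any $\varepsilon>0$ there is a $K$ such that, with probability at least $1-\varepsilon$, simultaneously for all $s\in[K\omega_n,s_o]$,
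\begin{align}
\label{eq:lip}
 |M_n(h)-M_n(h')| &\le C\,nH(s)\,\|h-h'\|/s &&\text{if } \|h\|,\|h'\|\le s,\\
\label{eq:ray}
 M_n(th)-M_n(h) &\ge C^{-1}(1-t)\,nH(s)-K &&\text{if } \|h\|=s,\ 0\le t\le1.
\end{align}
\textbf{(b)} If $s_n\to0$, then uniformly in $\|h\|\le s_n$ and $|\mu-\bar Y_n|\le s_n$,
$$
 M_n(h)-L_n(\mu,\beta_n+h) \ = \ (1+o_p(1))\,\frac{n(\mu-\bar Y_n)^2}{2\sigma^2}.
$$
\end{Theorem}

\begin{Corollary}
\label{cor:local}
Let $s_n\to0$ with $\omega_n=O(s_n)$. A sequence of random points $(\mu_n',\beta_n')$ has deficit $O_p(nH(s_n))$ if and only if
$$
 \|\beta_n'-\beta_n\|=O_p(s_n) \quad\text{and}\quad \mu_n'-\bar Y_n=O_p\bigl(H(s_n)^{1/2}\bigr).
$$
In particular, $\|\tilde\beta_n-\beta_n\|=O_p(\omega_n)$ and $\|\tilde\theta_n-\theta_n\|=O_p(n^{-1/2})$.
\end{Corollary}

So the MLE itself is $n^{1/2}$-consistent under (A.1--2), and the losses described next are caused by the search.

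\section{Limits of stochastic search}
\label{sec:search}

Let $\hat\theta_n=(\hat\mu_n,\hat\beta_n)$ maximize $L_n$ over a finite random set $\Theta_n$. The approximation property of \cite{DSS2013} reads
\begin{equation}
\label{eq:approx}
 \min_{\eta\in\Theta_n}n^{1/2}\|\eta-\theta_n\| \ \to_p \ 0 .
\end{equation}

\paragraph{Exchangeably weighted bootstrap.}
Let $W_n^{(1)},W_n^{(2)},\ldots$ be independent copies of a weight vector $(W_{ni})_{i=1}^n\in[0,\infty)^n$, independent of $Y_n$. We use the conditions of \cite{DSS2013}, which go back to \cite{MN1992} and \cite{PW1993}:\\[1ex]
(W.1) \ The $W_{ni}$ are exchangeable with sum $n$.\\
(W.2) \ $n^{-1}\sum_i(W_{ni}-1)^2\to_pc^2$ for some $c>0$.\\
(W.3) \ $n^{-1}\sum_iW_{ni}^21\{W_{ni}\ge K\}\to_p0$ as $n,K\to\infty$.\\[1ex]
The ordinary bootstrap and half-sampling have $c=1$. Let $\check\theta_n^{(0)}$ be the least squares estimator and $\check\theta_n^{(b)}$ its version with weights $W_n^{(b)}$. A replicate with singular weighted design is discarded, which we express by setting $\check\theta_n^{(b)}:=\check\theta_n^{(0)}$. The bootstrap search uses
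$$
 \Theta_n=\{\check\theta_n^{(b)}:0\le b\le B_n\}.
$$
By Theorem~3.1 of \cite{DSS2013}, it satisfies \eqref{eq:approx} whenever $B_n\to\infty$. Here is our main result.

\begin{Theorem}
\label{thm:main}
Consider the bootstrap search under (A.1--2) and (W.1--3) with $B_n\to\infty$. Then $\|\hat\theta_n-\theta_n\|=O_p(n^{-1/2})$, and the following holds.

\noindent\textbf{(a)} These three statements are equivalent:
\begin{itemize}
\item[(i)] $B_n/B_n^*\to\infty$;
\item[(ii)] $\Lambda_n(\hat\theta_n)\to_p0$;
\item[(iii)] $n^{1/2}(\hat\mu_n-\mu_n)\to_\LL\NN(0,\sigma^2)$.
\end{itemize}
\textbf{(b)} If $B_n/B_n^*\to0$, then
$$
 n^{1/2}(\hat\mu_n-\mu_n) \ \to_\LL \ \NN\bigl(0,(1+c^2)\sigma^2\bigr).
$$
Moreover, $\|\hat\beta_n-\beta_n\|=O_p(s_n)$ and $\Lambda_n(\hat\theta_n)=O_p(nH(s_n))$ with $s_n:=n^{-1/2}B_n^{-1/d}$.
\end{Theorem}

Thus every sequence $B_n\to\infty$ is adequate if and only if $I(f)<\infty$. For uniform or exponential errors one needs $B_n/n^{d/2}\to\infty$. Both least squares and the MLE satisfy (iii), so a search of subcritical size estimates the intercept less accurately than either of them.

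For instance, let $d=c=1$ in part~(b). Then $n\|\hat\theta_n-\theta_n\|^2$ has limit distribution $2\sigma^2\chi_1^2$, compared with $\sigma^2\chi_2^2$ for least squares. The two limits have the same mean: the loss in the intercept cancels the whole gain in the slope.

\paragraph{Other resampling schemes.}
Call a candidate linear if it equals $AY_n$ for a random matrix $A$ which is independent of $Y_n$ and satisfies $AX_n=I$. This covers arbitrary weights independent of $Y_n$, the residual bootstrap and the wild bootstrap of \cite{W1986}. The matrices may depend on $f$, on the design and on each other. No such scheme improves the two rates in Theorem~\ref{thm:main}~(b).

\begin{Theorem}
\label{thm:linear}
Assume (A.1--2). Let $\Theta_n$ consist of $B_n+1$ linear candidates, where $B_n\ge1$ and $B_n/B_n^*\to0$, and let $s_n:=n^{-1/2}B_n^{-1/d}$. Then $nH(s_n)\to\infty$, and
$$
 \lim_{\delta\downarrow0}\,\liminf_{n\to\infty}\,\Pr\Bigl(\|\hat\beta_n-\beta_n\|\ge\delta s_n \ \text{and} \ \Lambda_n(\hat\theta_n)\ge\delta\,nH(s_n)\Bigr)=1 .
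$$
\end{Theorem}

One can avoid the inflated variance by giving each candidate the intercept $\bar Y_n$. The modified candidates are still linear, so Theorem~\ref{thm:linear} applies to them, too.

\paragraph{Arbitrary search sets.}
The last result determines what \eqref{eq:approx} guarantees on its own.

\begin{Theorem}
\label{thm:general}
Assume (A.1--2).

\noindent\textbf{(a)} Let $\Theta_n$ satisfy \eqref{eq:approx}. Then $\|\hat\theta_n-\theta_n\|$ is $O_p(n^{-1/2})$ if $I(f)<\infty$, and $o_p(\rho_n)$ if $I(f)=\infty$.

\noindent\textbf{(b)} Let $I(f)=\infty$, and let $t_n=o(\rho_n)$ with $n^{1/2}t_n\to\infty$. There are sets $\Theta_n$, constructed without knowledge of $\theta_n$, which satisfy \eqref{eq:approx} and yield $(\hat\mu_n-\mu_n)/t_n\to_p1$.
\end{Theorem}

Hence the remark of \cite{DSS2013} on $n^{1/2}$-consistency holds for their bootstrap sets, but it holds for all sets satisfying \eqref{eq:approx} only if $I(f)<\infty$. For discontinuous $f$ the best possible guarantee is $o_p(n^{-1/4})$.

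\section{Proofs}
\label{sec:proofs}

By equivariance we take $\theta_n=0$ and $\sigma=1$, and we often omit the index $n$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending only on $f$, $d$ and $\alpha$. We use three known facts.\\[1ex]
(F.1) \ For a nondegenerate law $P$ on $\R$ with finite mean, let $L(P)$ be the maximum of $\int\log g\,dP$ over log-concave densities $g$. Both $L(P)$ and the maximizer, as an element of $L^1$, are continuous in $P$ for the Mallows distance $D_1$. Convolving $P$ with another such law strictly decreases $L$ \citep[Theorems~2.15 and 3.5]{DSS2011}.\\[1ex]
(F.2) \ If log-concave densities converge weakly to a density, then all moments converge. If the limit is continuous, the densities converge uniformly \citep[Proposition~2]{CS2010}.\\[1ex]
(F.3) \ Linear images of log-concave laws are log-concave. A log-concave density with covariance matrix at least $I$ is bounded by a constant depending only on the dimension. A standardized log-concave variable $X$ satisfies $\Pr(|X|>t)\le e^{1-t}$ \citep[Section~5]{LV2007}.\\[1ex]
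We also use that any concave $G\ge0$ on $(0,1)$ satisfies
\begin{equation}
\label{eq:concave}
 |G(v)-G(u)|\le G(u)\frac{|v-u|}{m(u)}, \qquad G(v)\le2G(u)\ \text{ if } v\le u\le1/2 .
\end{equation}
In particular,
\begin{equation}
\label{eq:lambda}
 \lambda(u)\le\lambda(v)\le2(u/v)\lambda(u) \quad\text{if } v\le u\le1/2,
\end{equation}
and the mirror image holds on $[1/2,1)$. As $J$ is bounded and $\lambda\ge\lambda(1/2)$, we have $s^2\lesssim H(s)\lesssim s$ for $s\le1$, so $1\lesssim B_n^*\lesssim n^{d/2}$. Furthermore,
\begin{equation}
\label{eq:scale}
 tH(s) \ \lesssim \ H(ts) \ \le \ t^2H(s) \quad\text{if } 1\le t\le1/s .
\end{equation}
The second inequality is clear. For the first one, \eqref{eq:lambda} gives $\lambda(v)\le2t\lambda(tv)$ on $(0,1/(2t)]$ and $\lambda(v)\le\lambda(1/2)/v$ on $[1/(2t),1/2]$. These intervals contribute at most $4H(ts)/t$ and $2ts^2\lambda(1/2)^2\lesssim H(ts)/t$ to $H(s)$, and $[1/2,1)$ is treated likewise.

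The first three lemmas are deterministic. Let $r\in\R^n$ be nonconstant with order statistics $r_{(k)}$ and quantile function $R(v):=r_{(\lceil nv\rceil)}$. Let $\hat f$ be its log-concave MLE, with distribution function $\hat F$ and quantile function $\hat Q$. Put $\hat J:=\hat f\circ\hat Q$ and $\ell(r):=\sum_i\log\hat f(r_i)$. Let $\GG$ be the set of continuous, piecewise linear, concave functions $G\ge0$ on $[0,1]$, and
$$
 D_G(r) \ := \ \int G\,dR \ = \ \sum_{k=1}^{n-1}G(k/n)(r_{(k+1)}-r_{(k)}).
$$
This is a rank dispersion in the sense of \cite{J1972}. The next formula is a quantile version of the entropy duality of \cite{KM2010}.

\begin{Lemma}
\label{lem:dual}
The function $\hat J$ is positive and belongs to $\GG$. If $w$ is continuous and piecewise linear, and each of its convex kinks is a kink of $\hat J$, then
\begin{equation}
\label{eq:kkt}
 \int_0^1 w/\hat J \ \le \ \int w\,dR .
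\end{equation}
Moreover, with the maximum attained at $G=\hat J$,
\begin{equation}
\label{eq:dual}
 \ell(r)/n \ = \ \max_{G\in\GG}\Bigl(1+\int_0^1\log G-D_G(r)\Bigr).
\end{equation}
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
Let $F_r$ be the empirical distribution function of $r$. We recall the characterization of $\hat f$ from \citet[Section~2]{DR2009} and \citet[Section~2]{DSS2011}. Its support is $[r_{(1)},r_{(n)}]$, where $\log\hat f$ is finite and piecewise linear. Both $y$ and $\log\hat f(y)$ have the same integral under $\hat F$ and $F_r$. Finally, $\int_{-\infty}^y\hat F\le\int_{-\infty}^yF_r$, with equality at the kinks of $\log\hat f$.

Since $\hat J'=(\log\hat f)'\circ\hat Q$, the first assertion follows. Passing to Legendre transforms shows that $E(u):=\int_0^u(\hat Q-R)\ge0$. If $\tau=\hat F(y)$ is a kink of $\hat J$, then
$$
 \int_0^\tau\hat Q=\tau y-\int_{-\infty}^y\hat F=\tau y-\int_{-\infty}^yF_r\le\int_0^\tau R,
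$$
so $E(\tau)=0$. Both $E$ and $E'$ vanish at $0$ and $1$. Two integrations by parts give $\int w\,d(\hat Q-R)=\int E\,dw'\le0$, which is \eqref{eq:kkt}. Hence for $G\in\GG$,
$$
 1+\int\log G-D_G(r)\le\int\bigl(1+\log G-G/\hat J\bigr)\le\int\log\hat J=\ell(r)/n .
$$
Taking $w=\pm\hat J$ shows that $D_{\hat J}(r)=1$, so equality holds for $G=\hat J$.
\end{proof}

We need to control the relative error of $\hat J$ far into the tails. As in \cite{DR2009}, the argument uses piecewise linear perturbations. Write $[v]_\kappa$ for the point of $[\kappa,1-\kappa]$ closest to $v$.

\begin{Lemma}
\label{lem:relative}
There is a universal constant $C_0\ge16$ with the following property. If $0<\kappa<1/2$ and
\begin{equation}
\label{eq:close}
 |R(v)-Q(v)| \ \le \ e(v):=\frac{(\kappa/m(v))^{1/3}}{\lambda([v]_\kappa)} \quad\text{for } 0<v<1,
\end{equation}
then $|\hat J(u)/J(u)-1|\le\frac12(C_0\kappa/m(u))^{1/36}$ whenever $m(u)\ge C_0\kappa$.
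\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:relative}]
All constants in this proof are universal.

\textit{Upper bound.} Suppose that $\hat J(u)\ge(1+2\delta)J(u)$ with $0<\delta\le1$. We show that $\delta^9\lesssim\kappa/m(u)$. Put $p:=\delta^3m(u)/100$; we may assume $p\ge\kappa$. Let $T\ge J$ be a supporting line at $u$, and $w:=(\hat J-(1+\delta)T)^+$. By \eqref{eq:concave}, $w\ge\delta J(u)/2$ within distance $\delta m(u)/10$ of $u$. Let $[a,b]$ be the closure of $\{w>0\}\cap[p,1-p]$. Then
$$
 b-a\ge\delta m(u)/5, \qquad S:=\int_a^bw/J\ge\delta^2m(u)/11 .
$$
We apply \eqref{eq:kkt} to $-w$. Since $w\le\hat J$ everywhere and $\hat J\ge(1+\delta)J$ on $[a,b]$,
$$
 \int_{[a,b]}w\,dR\le\int_0^1w/\hat J\le\frac S{1+\delta}+2p\le(1-\delta/4)S .
$$
The upper level sets of $w$ are intervals. So if $w^*:=\max_{[a,b]}w$ and $v$ maximizes $e$ on $[a,b]$,
$$
 \delta S/4\le\int_{[a,b]}w\,d(Q-R)\le2w^*e(v)\le2w^*(\kappa/p)^{1/3}/\lambda(v).
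$$
On the other hand, $m(v)\le m(u)+b-a\le6(b-a)/\delta$. Concavity of $w$ on $[a,b]$ and \eqref{eq:concave} therefore give
$$
 S\ge\frac{w^*(b-a)/2}{J(v)(1+(b-a)/m(v))}\ge\frac{w^*\delta}{24\lambda(v)} .
$$
Thus $\delta^6\lesssim\kappa/p$, as claimed. Consequently, for some $C_1\ge1$,
\begin{equation}
\label{eq:upper}
 \hat J(v)\le(1+\gamma(v))J(v) \quad\text{whenever } \gamma(v):=(C_1\kappa/m(v))^{1/9}\le1 .
\end{equation}

\textit{Lower bound.} By symmetry let $u\le1/2$. Suppose that $x:=C_1\kappa/u\le1/16$ and $\hat J(u)=(1-2\delta)J(u)$ with $0<\delta<1/2$. It suffices to show that $\delta^2\lesssim x^{1/18}$.

With $u_\pm:=(1\pm\delta/2)u$, \eqref{eq:concave} yields $\hat J\le(1-\delta)J$ on $[u_-,u_+]$. Counting $0$ and $1$ as kinks of $\hat J$, let $\tau_-$ be the last kink in $[0,u_-]$ and $\tau_+$ the first one in $[u_+,1]$. Let $w$ be the triangular function on $[\tau_-,\tau_+]$ with peak $w(u)=1$. Then $w(v)\le\min(v/u,2(1-v))$. Put $t:=\min(\tau_+,1/2)$, so that $\lambda\ge\lambda(t)$ on $(0,\tau_+)$.

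Now $\int w\,d(R-Q)$ is the average of $R-Q$ over $[u,\tau_+]$ minus its average over $[\tau_-,u]$. Hence \eqref{eq:kkt} and \eqref{eq:close} imply
\begin{equation}
\label{eq:tent}
 \lambda(t)\int w\,(1/\hat J-1/J) \ \le \ 4(\kappa/u)^{1/3} \ \le \ 4x^{1/3}.
\end{equation}
We bound the left side from below, interval by interval. Let $a:=\max(\tau_-,x^{1/2}u)$ and $b:=\min(\tau_+,1-x^{1/2})$. Then $\gamma(a)\le x^{1/18}$ and $\gamma(b)\le x^{1/18}(u/t)^{1/9}$.

The intervals $[\tau_-,a]$ and $[b,\tau_+]$ together contribute at least $-3x^{1/2}$. On $[a,u_-]$ the function $\hat J$ is linear, and $\hat J\le(1+\gamma(a))J$ at both endpoints, hence throughout. This interval contributes at least $-\gamma(a)$. The interval $[u_-,u_+]$ contributes $\gtrsim\delta^2\lambda(t)/\lambda(u)$, which is $\gtrsim\delta^2$ if $t<2u$.

It remains to treat $[u_+,b]$ when $b>u_+$. Here $\hat J$ is linear, and $y(v):=\delta\hat J(u_+)(b-v)/(b-u_+)$ satisfies $0\le y\le\hat J$. Checking the endpoints shows that $\hat J+y\le(1+\gamma(b))J$, whence
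$$
 1/\hat J-1/J \ \ge \ y/(2\hat J^2)-\gamma(b)/J .
$$
The negative term contributes at least $-\gamma(b)(1+\log(t/u))$, which is $O(x^{1/18})$ in absolute value. Suppose that $t\ge2u$, and let $b':=(u_++b)/2$. Then $b'-u_+\ge3t/16$, $w\ge3/8$ on $[u_+,b']$, and $\hat J(b')\le2J(b')\le4J(t)$. So the positive term contributes at least a constant times
$$
 \delta\lambda(t)\hat J(u_+)\int_{u_+}^{b'}\hat J^{-2} \ = \ \delta\lambda(t)\,\frac{b'-u_+}{\hat J(b')} \ \gtrsim \ \delta .
$$
In either case, \eqref{eq:tent} gives $\delta^2\lesssim x^{1/18}$.
\end{proof}

\begin{Lemma}
\label{lem:mean}
Let $\ell(r,\mu)$ be the supremum of $\sum_i\log g(r_i)$ over log-concave densities $g$ with mean $\mu$. Let $\bar r$ and $\hat\sigma^2$ be the mean and variance of $\hat f$, and $x:=(\mu-\bar r)/\hat\sigma$. Uniformly in $n$ and $r$, the difference $\ell(r)-\ell(r,\mu)$ is $\gtrsim n\min(x^2,1)$, and it equals $(1+o(1))nx^2/2$ as $x\to0$.
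\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:mean}]
We may take $\bar r=0$ and $\hat\sigma=1$. Write $K_g$ for the cumulant generating function of $g$. By (F.3), $K_g(t)=t^2/2+O(|t|^3)$ and $K_g'(t)=t+O(t^2)$ near $0$, uniformly over standardized log-concave $g$. For small $x$ choose $t$ with $K_{\hat f}'(t)=x$. The density $\hat f(y)\exp(ty-K_{\hat f}(t))$ is admissible, and its log-likelihood is $\ell(r)-nK_{\hat f}(t)=\ell(r)-(1+o(1))nx^2/2$.

Conversely, let $g$ be admissible. Since $\hat F$ is dominated by $F_r$ in convex order,
$$
 \frac{\ell(r)-\sum_i\log g(r_i)}n \ \ge \ \int\hat f\log(\hat f/g) \ \ge \ -K_g(-x),
$$
where the last step is Jensen's inequality. Consider any sequence along which the middle term tends to zero. Standardized log-concave laws form a weakly compact set. So Pinsker's inequality and (F.2) imply that $x\to0$ and that the variance of $g$ tends to one. Then $-K_g(-x)=(1+o(1))x^2/2$. Both lower bounds follow.
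\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:shape}]
Let $r(h):=(\eps_i-h^\top z_i)_{i=1}^n$, which has mean $\bar Y_n$. Then $M_n(h)=\ell(r(h))$ and $L_n(\mu,h)=\ell(r(h),\mu)$. By (F.1--2), the variance of the MLE for $r(h)$ tends to $1$ in probability, uniformly in $\|h\|\le s_n$. Thus Lemma~\ref{lem:mean} gives part~(b). We prove part~(a) in five steps.

\textit{Step 1: An event of high probability.}
For a unit vector $v$, (A.2) gives $n^{-1}\sum_i(v^\top z_i)^+\ge1/(2\alpha)$. So $v^\top z_i\ge1/(4\alpha)$ for at least $n/(4\alpha^2)$ indices. A net of mesh $1/(8\alpha^2)$ on the unit sphere now yields a family $\mathcal S$ of boundedly many index sets of size $\gtrsim n$, such that each unit vector $v$ satisfies $v^\top z_i\ge\zeta:=1/(8\alpha)$ throughout some $S\in\mathcal S$. We add $\{1,\ldots,n\}$ to $\mathcal S$.

Write $\eps_i=Q(\xi_i)$ with uniform variables $\xi_i$. Let $z_{[k]}$ be the covariate belonging to $\eps_{(k)}$, and put $Z_k:=\sum_{i\le k}z_{[i]}$ and $\bar k:=\min(k,n-k)$. For concave $G\ge0$ let $G_k:=G(k/n)$ if $0<k<n$, let $G_0:=G_n:=0$, and
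$$
 \psi_k^G:=G_k-G_{k-1},\qquad \nu_k^G:=\psi_k^G-\psi_{k+1}^G\ge0 .
$$
For suitable $K_0=K_0(\varepsilon)\ge1$ the following inequalities hold simultaneously with probability at least $1-\varepsilon$:
\begin{align}
\label{eq:E1}
 |\logit\xi_{(\lceil nv\rceil)}-\logit v| &\le K_0(nm(v))^{-1/3},\\
\label{eq:E2}
 \|Z_j-Z_i\|^2 &\le K_0^2(j-i)\log(2\min(j,n-i)),\\
\label{eq:E3}
 \Bigl\|\sum_{l<k\le n-l}\psi_k^Jz_{[k]}\Bigr\|^2 &\le K_0^2\,l^{1/2}\sum_{l<k\le n-l}(\psi_k^J)^2,\\
\label{eq:E4}
 \bigl|\#\{i\in S:\xi_i\in\mathcal I\}-|S|(b-a)\bigr| &\le |S|(b-a)/2+K_0\log(2+n\min(b,1-a)).
\end{align}
Here $0<v<1$, $0\le i<j\le n$, $l<n/2$ is a power of two, $S\in\mathcal S$, and $\mathcal I\subset[0,1]$ is an interval with endpoints $a\le b$.

For \eqref{eq:E1}, represent $\xi_{(k)}$ as $\Gamma_k/\Gamma_{n+1}$ with partial sums $\Gamma_k$ of standard exponential variables, and use that $\sup_kk^{1/3}|\log(\Gamma_k/k)|<\infty$ almost surely, also for the reversed sums. The $z_{[k]}$ are a uniform random permutation of the $z_i$. So \eqref{eq:E3} follows from Chebyshev's inequality and summability of $l^{-1/2}$ over powers of two. For \eqref{eq:E2} we use Hoeffding's inequality for sampling without replacement. For \eqref{eq:E4} we use Bernstein's inequality for intervals with endpoints $i/n$ and $j/n$, followed by rounding. In these two cases there are at most $2l$ pairs $(i,j)$ with $\min(j,n-i)=l$. Each has failure probability $\lesssim(2l)^{-p}$, where $p\to\infty$ as $K_0\to\infty$.

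From now on we work on this event. We shall choose a large integer $k_1$ depending on $K_0$, and then $K$ depending on both.

\textit{Step 2: The fitted densities.}
Let $K\omega_n\le s\le2s_o$ and $\kappa:=4\alpha^2H(s)$. Let $k_0$ be the power of two in $[C_0n\kappa,2C_0n\kappa)$, and $u_0:=k_0/n\asymp H(s)$. By \eqref{eq:scale}, $k_0\gtrsim K$, so we may assume $k_0\ge k_1$. We take $s_o$ so small that $u_0\le1/8$. Since $H(s)\ge m(v)\min(1,s^2\lambda(v)^2)$ by \eqref{eq:lambda},
\begin{equation}
\label{eq:slambda}
 2\alpha s\lambda(v)\le(\kappa/m(v))^{1/2} \quad\text{if } m(v)\ge\kappa .
\end{equation}
For $\|h\|\le s$ the quantile functions of $r(h)$ and $r(0)$ therefore differ by at most $\alpha s\le e(v)/2$. The derivative of $Q$ with respect to the logit is at most $1/\lambda$. If $n\kappa\ge(12K_0)^3$, then \eqref{eq:E1}, applied at $[v]_\kappa$, and \eqref{eq:lambda} show that $1/\lambda\le6/\lambda([v]_\kappa)$ between $v$ and $\xi_{(\lceil nv\rceil)}$. Hence $|\eps_{(\lceil nv\rceil)}-Q(v)|\le e(v)/2$ by \eqref{eq:E1}.

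Thus Lemma~\ref{lem:relative} applies. For all $\|h\|\le s$, the function $\hat J=\hat J_h$ fitted to $r(h)$ belongs to
$$
 \GG_s:=\bigl\{G\in\GG:\ |G/J-1|\le\tfrac12(u_0/m)^{1/36}\ \text{on }[u_0,1-u_0]\bigr\}.
$$
Fix $G\in\GG_s$, write $\psi_k,\nu_k$ for $\psi_k^G,\nu_k^G$, and let $\Delta_G(h):=D_G(r(h))-D_G(r(0))$. Steps~3 and 4 will show that
\begin{align}
\label{eq:Dup}
 |\Delta_G(h)|&\lesssim H(s) &&\text{if } \|h\|\le s,\\
\label{eq:Dlow}
 \Delta_G(h)&\gtrsim H(s) &&\text{if } \|h\|=s \text{ and } \nu_k=0 \text{ for } \bar k<k_1 .
\end{align}
Let $P_k(h)$ be the sum of the $k$ smallest components of $r(h)$. It is concave in $h$, and $P_n$ is constant. Summation by parts gives
\begin{equation}
\label{eq:Delta}
 \Delta_G(h)=\sum_{k=1}^{n-1}\nu_k\bigl(P_k(0)-P_k(h)\bigr)=\sum_{k=1}^{n-1}\nu_k(h^\top Z_k+g_k),
\end{equation}
where $g_k:=\sum_{i:\,\eps_i\le\eps_{(k)}}r_i(h)-P_k(h)\ge0$. In particular, $\Delta_G$ is convex. Concavity of $(G_k)$ implies $|\psi_k|,|\psi_{k+1}|\le G_k/\bar k$. As $\sum_{k\le k_0}k\nu_k=G_{k_0}-k_0\psi_{k_0+1}$, \eqref{eq:slambda} and symmetry give
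\begin{equation}
\label{eq:edge}
 s\sum_{\bar k\le k_0}\bar k\,\nu_k \ \lesssim \ H(s).
\end{equation}

\textit{Step 3: The linear terms.}
We claim that
\begin{equation}
\label{eq:noise}
 s\Bigl\|\sum_{\bar k>k_0}\nu_kZ_k\Bigr\|+K_0\,s\sum_{\bar k>k_0}\nu_k\log\bar k \ \lesssim \ K_0k_0^{3/4}/n \ \asymp \ K_0k_0^{-1/4}H(s).
\end{equation}
Let $l_*$ be the power of two in $(n/8,n/4]$. Divide $(k_0,n-k_0]$ into the blocks $(l,2l]$ and $(n-2l,n-l]$ for $l=k_0,2k_0,\ldots,l_*/2$, and the block $(l,n-l]$ for $l=l_*$. Put $p_l:=n^{-1}(k_0/l)^{1/2}$ and $\delta_l:=(k_0/l)^{1/36}$. On a block with index $l$, \eqref{eq:slambda} yields
$$
 s|\psi_k|+s|\psi_k^J|\lesssim p_l,\qquad s\sum_{\text{block}}\nu_k\lesssim p_l,\qquad s|G_k-J_k|\lesssim\delta_l\,l\,p_l ,
$$
the last bound also at the left endpoint. So the second term in \eqref{eq:noise} is $\lesssim K_0(\log k_0)/n$. For the first one, let $\chi_k:=\psi_k-\psi_k^J$ and write
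$$
 \sum_{\bar k>k_0}\nu_kZ_k=\psi_{k_0+1}Z_{k_0}-\psi_{n-k_0}Z_{n-k_0}+\sum_{k_0<k\le n-k_0}(\psi_k^J+\chi_k)z_{[k]} .
$$
The two boundary terms obey the required bound by \eqref{eq:E2}. The sum involving $\psi^J$ does so by \eqref{eq:E3}, because
$$
 s^2\sum_{k_0<k\le n-k_0}(\psi_k^J)^2\le\frac1n\int_{u_0}^{1-u_0}s^2\lambda^2\le\frac{H(s)}n\le\frac{k_0}{n^2}.
$$
On a block with index $l$, the sequence $s\chi_k$ is a difference of two monotone sequences and has total variation $\lesssim p_l$. Cut the block into $N:=\lceil\delta_l^{-1/2}\rceil$ pieces of length $\asymp l/N$. By telescoping, the average of $s\chi_k$ over each piece is $\lesssim\delta_lNp_l$ in absolute value. Summation by parts on each piece and \eqref{eq:E2} give
$$
 s\Bigl\|\sum_{\text{block}}\chi_kz_{[k]}\Bigr\|\lesssim(\delta_lN^2+1)\,p_lK_0\Bigl(\frac{l\log l}N\Bigr)^{1/2}\lesssim\frac{K_0(k_0\log l)^{1/2}}n\Bigl(\frac{k_0}l\Bigr)^{1/144}.
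$$
Summing over the blocks proves \eqref{eq:noise}.

\textit{Step 4: The terms $g_k$.}
Let $J^o(v):=m(v)\lambda([v]_{u_0})$. This concave function equals $J$ on $[u_0,1-u_0]$ and falls linearly to zero outside. It satisfies $J^o\le J$ and $sJ^o\le m$. We claim that, with $C'\lesssim1$,
\begin{align}
\label{eq:gup}
 g_k&\le C'ns^2J^o_k+C'K_0s\log\bar k &&\text{if } \bar k>k_0,\ \|h\|\le s,\\
\label{eq:glow}
 g_k&\ge ns^2J^o_k/C'-C'K_0s\log\bar k &&\text{if } \bar k\ge k_1,\ \|h\|=s .
\end{align}
Note that $g_k$ is the largest reduction of a sum of $k$ residuals obtainable by exchanging indices with $\eps_i\le\eps_{(k)}$ for indices with $\eps_j>\eps_{(k)}$. By symmetry let $v:=k/n\le1/2$. For large $k_1$, \eqref{eq:E1} gives $|\xi_{(k)}-v|\le v/10$. By \eqref{eq:concave}, $|J/J(v)-1|\le1/2$ on $[v/2,3v/2]$.

An exchange gains at most $2\alpha s$, and it gains nothing unless both errors are within $2\alpha s$ of $\eps_{(k)}$. For $k>k_0$ we have $2\alpha s\lambda(v)\le1/4$. So the corresponding $\xi_i$ lie in a subinterval of $[v/2,3v/2]$ of length at most $6\alpha sJ(v)$. Now \eqref{eq:E4} gives \eqref{eq:gup}.

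If $\|h\|=s$, choose $S,S'\in\mathcal S$ with $h^\top z_i\le-\zeta s$ on $S$ and $h^\top z_j\ge\zeta s$ on $S'$. Exchanging $i\in S$ for $j\in S'$ gains at least $\zeta s$ if
$$
 \eps_{(k)}-\zeta s/2\le\eps_i\le\eps_{(k)}<\eps_j\le\eps_{(k)}+\zeta s/2 .
$$
Each of these two ranges contains the image under $Q$ of a subinterval of $[v/2,3v/2]$ of length $\min(2v/5,\zeta sJ(v)/4)\gtrsim sJ^o(v)$. So \eqref{eq:E4} gives \eqref{eq:glow}.

Next, $\nu_k^{J^o}=0$ for $\bar k<k_0$, while $G_k\asymp J^o_k$ for $\bar k\ge k_0$. Therefore
$$
 \sum_k\nu_kJ^o_k=\sum_k\nu_k^{J^o}G_k\asymp\sum_k\nu_k^{J^o}J^o_k=\sum_k(\psi_k^{J^o})^2\asymp\sum_{k=1}^{n-1}(J^o_k/\bar k)^2\asymp\frac1n\int_0^1\lambda([v]_{u_0})^2\,dv .
$$
The fourth relation uses $|\psi^{J^o}_k|,|\psi^{J^o}_{k+1}|\le J^o_k/\bar k$ and the discrete Hardy inequality. We have $s\lambda([v]_{u_0})\le\min(1,s\lambda(v))$. Conversely, the set $\{m\ge H(s)/4\}$ carries at least half of the integral defining $H(s)$, and there $\lambda(v)\lesssim\lambda([v]_{u_0})$ by \eqref{eq:lambda}. Hence
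\begin{equation}
\label{eq:signal}
 ns^2\sum_k\nu_kJ^o_k \ \asymp \ H(s).
\end{equation}

Since $|P_k(0)-P_k(h)|\le\alpha s\bar k$, the terms with $\bar k\le k_0$ in \eqref{eq:Delta} are controlled by \eqref{eq:edge}. Together with \eqref{eq:noise}, \eqref{eq:gup} and \eqref{eq:signal}, this proves \eqref{eq:Dup} once $k_0\ge K_0^4$. For \eqref{eq:Dlow}, insert \eqref{eq:glow} into \eqref{eq:Delta}. The main term is a multiple of \eqref{eq:signal}. By \eqref{eq:E2}, \eqref{eq:edge} and \eqref{eq:noise}, the remainder has absolute value
$$
 \lesssim \ K_0\bigl((k_1^{-1}\log k_1)^{1/2}+k_0^{-1/4}\bigr)H(s).
$$
For large $k_1$ and $K$ this is at most half of the main term.

\textit{Step 5: Conclusion.}
Let $s\le s_o$. By \eqref{eq:dual}, $M_n(h)-M_n(h')\le n(\Delta_G(h')-\Delta_G(h))$ with $G=\hat J_h$. By \eqref{eq:Dup} with $2s$ in place of $s$, the convex function $\Delta_G$ has Lipschitz constant $\lesssim H(s)/s$ on the ball of radius $s$. This proves \eqref{eq:lip}.

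Now let $\|h\|=s$. Define $G$ to equal $\hat J_h$ on $[k_1/n,1-k_1/n]$ and to fall linearly to zero outside. Then $G\in\GG_s$ and $G\le\hat J_h$. Where the two differ, $G/\hat J_h\ge nm/(2k_1)$ by \eqref{eq:concave}, so $n\int\log(G/\hat J_h)\ge-4k_1$. By \eqref{eq:dual} and convexity,
$$
 M_n(th)-M_n(h)\ge n\bigl(\Delta_G(h)-\Delta_G(th)\bigr)-4k_1\ge(1-t)\,n\Delta_G(h)-4k_1 .
$$
With \eqref{eq:Dlow} and $K\ge4k_1$ we obtain \eqref{eq:ray}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:local}]
We first show that
\begin{equation}
\label{eq:far}
 \lim_{\delta\downarrow0}\,\liminf_{n\to\infty}\,\Pr\Bigl(\sup_{\|h\|\ge s_o}M_n(h)\le M_n(0)-\delta n\Bigr)=1 .
\end{equation}
Passing to subsequences, we may assume that the empirical law of the $(\eps_i,z_i)$ converges almost surely in $D_1$ to that of an independent pair $(\eps,z)$, where $z$ has covariance $I$. If $h_n\to h\ne0$, then by (F.1), $(M_n(h_n)-M_n(0))/n$ has a strictly negative limit. If $\|h_n\|\to\infty$, then (F.1) applied to $r(h_n)/\|h_n\|$ gives $M_n(h_n)/n=-\log\|h_n\|+O(1)$. This proves \eqref{eq:far}.

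Let $a_n:=nH(s_n)$, which is $o(n)$ and bounded away from zero. For random $h_n$, \eqref{eq:far}, \eqref{eq:ray} and \eqref{eq:scale} show that $M_n(0)-M_n(h_n)\le O_p(a_n)$ implies $h_n=O_p(s_n)$. Conversely, $h_n=O_p(s_n)$ implies $|M_n(0)-M_n(h_n)|=O_p(a_n)$ by \eqref{eq:lip}. Taking $s_n=\omega_n$ and $h_n=\tilde\beta_n$ gives $L_n(\tilde\theta_n)-M_n(0)=O_p(1)$. Now write
$$
 \Lambda_n(\mu_n',\beta_n')=\bigl(L_n(\tilde\theta_n)-M_n(\beta_n')\bigr)+\bigl(M_n(\beta_n')-L_n(\mu_n',\beta_n')\bigr).
$$
Both terms are nonnegative. The first one is $O_p(a_n)$ if and only if $\beta_n'=O_p(s_n)$. In that case, Lemma~\ref{lem:mean} shows that the second one is $O_p(a_n)$ if and only if $n(\mu_n'-\bar Y_n)^2=O_p(a_n)$.
\end{proof}

We turn to the candidates. If $AX_n=I$, then $nAA^\top\ge I$ by the Gauss--Markov theorem. So (F.3) yields:\\[1ex]
(F.4) \ Given $A$, the vector $n^{1/2}AY_n$ and its slope part have densities bounded by a constant depending only on $d$.\\[1ex]
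Write $T_b=(U_b,V_b):=n^{1/2}\check\theta_n^{(b)}\in\R\times\R^d$, so that $U_0=n^{1/2}\bar Y_n$. Let $\pi_n$ be the conditional law of $T_1$ given $Y_n$, and $\pi_n^o:=\NN(T_0,c^2I)$. The next lemma compares them on very small sets. Its proof combines (F.2) with the device of \cite{H1952}, also used by \cite{DSS2013}, of considering two replicates at once.

\begin{Lemma}
\label{lem:llt}
Under (W.1--3), uniformly in Borel sets $E\subset\R^{d+1}$,
$$
 \Ex|\pi_n(E)-\pi_n^o(E)| \ \le \ o(1)\,\vol(E)+O\bigl(\exp(-n^{1/5})\bigr).
$$
For $E=\R\times E'$ the same holds with the $d$-dimensional volume of $E'$ in place of $\vol(E)$.
\end{Lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:llt}]
Call a weight vector regular if
$$
 \Bigl\|\frac1n\sum_iW_ix_ix_i^\top-I\Bigr\|+\Bigl\|\frac1n\sum_iW_i^2x_ix_i^\top-(1+c^2)I\Bigr\|+\frac1n\sum_iW_i^21\{W_i>n^{1/8}\}\le\delta_n .
$$
The first two terms are $o_p(1)$ by the proof of Theorem~3.1 in \cite{DSS2013}, and the third is $o_p(1)$ by (W.3). So we can choose $\delta_n\to0$ such that regularity has probability tending to one. By (F.4), irregular weights contribute $o(1)\vol(E)$ to $\Ex\pi_n(E)$. Let $\pi_n'(E)$ be the part of $\pi_n(E)$ due to regular weights.

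Consider $n^{-1}\sum_iW_i^{(1)}W_i^{(2)}x_ix_i^\top$. For two regular vectors, replacing all weights above $n^{1/8}$ with zero changes this matrix by $O(\delta_n^{1/2})$, by the Cauchy--Schwarz inequality. Condition on $W^{(1)}$ and on the order statistics of $W^{(2)}$. The truncated matrix is then a function of a uniform random permutation, and a transposition changes it by $O(n^{-3/4})$. By the bounded differences inequality for permutations \citep{M1979}, it is within $n^{-1/8}$ of its conditional mean except with probability $O(\exp(-2n^{1/5}))$. If both vectors are regular, that mean is $I+O(\delta_n)$.

Take any sequence of regular pairs outside this exceptional event, and condition on it. Since $\max_iW_i^2/n\to0$, Lindeberg's theorem shows that $(T_0,T_1,T_2)$ converges in law to $(N_0,N_0+cN_1,N_0+cN_2)$ with independent standard Gaussian vectors $N_j$. It is a linear image of the errors and hence log-concave. By (F.2), its density and all marginal densities converge uniformly. As the sequence was arbitrary, this convergence is uniform in the pair of weight vectors. The same argument applies to $(T_0,T_1)$ given one regular vector.

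Let $p(E):=\Pr(N_0+cN_1\in E,\,N_0+cN_2\in E)=O(\vol(E)^2)$. The function $t\mapsto\NN(t,c^2I)(E)$ is $O(\vol(E))$ and has integral $\vol(E)$. Integrating the densities of $(T_1,T_2)$, $(T_0,T_1)$ and $T_0$, respectively, shows that each of
$$
 \Ex\pi_n'(E)^2,\qquad \Ex\pi_n'(E)\pi_n^o(E),\qquad \Ex\pi_n^o(E)^2
$$
equals $p(E)+o(1)\vol(E)^2+O(\exp(-2n^{1/5}))$. Expanding $\Ex(\pi_n'(E)-\pi_n^o(E))^2$ proves the first claim. For the second one, use $V_b$ in place of $T_b$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Suppose that (i) holds. For a fixed cube $E\subset\R^{d+1}$, the sets $E_n:=\{(u,v):(u,(B_n^*)^{1/d}v)\in E\}$ are uniformly bounded and have volume $\vol(E)/B_n^*$. By Lemma~\ref{lem:llt}, $B_n\pi_n(E_n)\to_p\infty$. So with probability tending to one, some candidate $(\mu,\beta)$ has $(n^{1/2}\mu,\beta/\omega_n)\in E$. The sequence $(n^{1/2}\bar Y_n,\tilde\beta_n/\omega_n)$ is tight. Covering a large cube with small ones, we find a candidate with $\mu-\bar Y_n=o_p(n^{-1/2})$ and $\beta-\tilde\beta_n=o_p(\omega_n)$. Its deficit is $o_p(1)$ by Theorem~\ref{thm:shape}, which gives (ii).

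By Corollary~\ref{cor:local} and Theorem~\ref{thm:shape}~(b), statement (ii) implies $\hat\theta_n=O_p(n^{-1/2})$ and $\hat\mu_n-\bar Y_n=o_p(n^{-1/2})$, and hence (iii).

It remains to study subsequences on which $B_n/B_n^*$ is bounded. There $s_n:=n^{-1/2}B_n^{-1/d}$ satisfies $\omega_n=O(s_n)$, and $B_n=O(n^{d/2})$. We may assume that $a_n:=nH(s_n)\to a\in(0,\infty]$. By \eqref{eq:scale}, $a=\infty$ if and only if $B_n/B_n^*\to0$. Define
$$
 \Psi_n(v):=\bigl(M_n(0)-M_n(s_nv)\bigr)/a_n, \qquad v\in\R^d .
$$
By \eqref{eq:lip} and \eqref{eq:scale}, these processes are tight for locally uniform convergence. Along a further subsequence, $(U_0,V_0,\Psi_n)\to_\LL(U,V,\Psi)$, where $U\sim\NN(0,1)$. By \eqref{eq:ray} and \eqref{eq:scale}, almost surely $\Psi(v)\to\infty$ as $\|v\|\to\infty$. If $a=\infty$, they also give
$$
 \Psi(v)-\Psi(tv) \ \gtrsim \ (1-t)\min(\|v\|,\|v\|^2) \quad\text{for all } v\in\R^d,\ 0\le t\le1 .
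$$
In that case $\Psi$ is strictly increasing along rays, so each of its level sets has Lebesgue measure zero.

Given $Y_n$, the points $(U_b,B_n^{1/d}V_b)$, $1\le b\le B_n$, are i.i.d. Let $\mathcal I$ be a bounded interval or $\R$, and let $E'$ be a bounded rectangle. By Lemma~\ref{lem:llt}, the conditional expected number of points in $\mathcal I\times E'$ is
$$
 \NN(U_0,c^2)(\mathcal I)\;\varphi(V_0)\,\vol(E')+o_p(1),
$$
where $\varphi$ is the density of $\NN(0,c^2I)$ on $\R^d$. We apply the Poisson limit theorem conditionally on $Y_n$. On each slab $\R\times[-k,k]^d$, and jointly with $(U_0,V_0,\Psi_n)$, the points converge in law to points $(U+c\zeta_j,v_j)$. Given $(U,V,\Psi)$, the $v_j$ form a homogeneous Poisson process with intensity $\varphi(V)>0$, and the $\zeta_j$ are independent standard Gaussian marks.

In particular, some candidate has slope $O_p(s_n)$ and intercept $O_p(n^{-1/2})$. Using Corollary~\ref{cor:local} in both directions gives $\Lambda_n(\hat\theta_n)=O_p(a_n)$ and $\hat\beta_n=O_p(s_n)$. Since $B_n^{1/d}\|V_0\|\to_p\infty$, the probability that $\check\theta_n^{(0)}$ is selected tends to zero. For the $O_p(1)$ candidates in a fixed slab, Theorem~\ref{thm:shape}~(b) yields
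$$
 \frac{M_n(0)-L_n(\check\theta_n^{(b)})}{a_n}=\Psi_n(B_n^{1/d}V_b)+\frac{(U_b-U_0)^2}{2a_n}+o_p(1).
$$
The limiting criterion is therefore
$$
 \Psi(v_j)+c^2\zeta_j^2/(2a).
$$
Its values are almost surely distinct. For $a<\infty$ this is due to the continuous marks, and for $a=\infty$ to the null level sets of $\Psi$. As $\Psi$ is coercive, there is a unique minimizer $j^*$. We apply the continuous mapping theorem on each slab and let $k\to\infty$, using the tightness of $\hat\beta_n/s_n$. This shows that
$$
 n^{1/2}\hat\mu_n \ \to_\LL \ U+c\zeta_{j^*}.
$$
In particular, $\hat\theta_n=O_p(n^{-1/2})$ along these subsequences, too.

If $a=\infty$, then $j^*$ does not depend on the marks. So $\zeta_{j^*}$ is standard Gaussian and independent of $U$. The limit $\NN(0,1+c^2)$ is the same for all subsequences, which proves part~(b). For any $a$, the index $j^*$ does not depend on the signs of the marks. Hence $\zeta_{j^*}$ is nonzero and conditionally symmetric given $U$, so $\Ex(U+c\zeta_{j^*})^2>1$. Thus (iii) fails whenever (i) fails.
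\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:linear}]
Since $s_n/\omega_n\to\infty$, \eqref{eq:scale} gives $a_n:=nH(s_n)\to\infty$. Fix $\delta\in(0,1)$. By (F.4), the probability that some candidate has a slope of norm at most $\delta s_n$ is
$$
 \lesssim \ (B_n+1)(n^{1/2}\delta s_n)^d \ \le \ 2\delta^d .
$$
By \eqref{eq:ray} with $t=0$ and \eqref{eq:scale}, all points whose slope has norm in $[\delta s_n,s_o]$ have deficit at least $\delta^2a_n/(2C)$, with probability tending to one. For larger slopes the same follows from \eqref{eq:far}, because $a_n=o(n)$. Now let $\delta\downarrow0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:general}]
Under \eqref{eq:approx} there are numbers $\delta_n\to0$ such that, with probability tending to one, some candidate has norm at most $\delta_nn^{-1/2}$. Put $s_n:=\max(\omega_n,\delta_nn^{-1/2})$. By Corollary~\ref{cor:local}, this candidate has deficit $O_p(nH(s_n))$. The same is then true of $\hat\theta_n$, so $\|\hat\theta_n\|=O_p(H(s_n)^{1/2})$. If $I(f)<\infty$, then $H(s_n)=O(1/n)$. Otherwise $s_n=o(n^{-1/2})$, and $H(s_n)=o(\rho_n^2)$ by \eqref{eq:scale}. This proves part~(a).

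For part~(b), let $B_n\to\infty$ so slowly that $B_n=o(B_n^*)$ and $B_n^{1/d}t_n=o(\rho_n)$. Let $\Theta_n$ consist of the ordinary bootstrap candidates $\check\theta_n^{(b)}$, $0\le b\le B_n$, and the point $(\bar Y_n+t_n,\tilde\beta_n)$. Then \eqref{eq:approx} holds. The extra point has deficit $O_p(nt_n^2)$ by Theorem~\ref{thm:shape}~(b). By Theorem~\ref{thm:linear}, the smallest deficit among the other candidates has order at least
$$
 nH(n^{-1/2}B_n^{-1/d}) \ \ge \ nB_n^{-2/d}\rho_n^2
$$
in probability, and this is of larger order than $nt_n^2$. So the extra point is selected with probability tending to one, whence $\hat\mu_n=t_n+O_p(n^{-1/2})$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beran and Millar(1987)]{BM1987}
R.~Beran and P.~W. Millar (1987). Stochastic estimation and testing. \textit{Ann. Statist.} \textbf{15}, 1131--1154.

\bibitem[Bobkov(1996)]{B1996}
S.~Bobkov (1996). Extremal properties of half-spaces for log-concave distributions. \textit{Ann. Probab.} \textbf{24}, 35--48.

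\bibitem[Cule and Samworth(2010)]{CS2010}
M.~Cule and R.~Samworth (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \textit{Electron. J. Stat.} \textbf{4}, 254--270.

\bibitem[D\"umbgen and Rufibach(2009)]{DR2009}
L.~D\"umbgen and K.~Rufibach (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. \textit{Bernoulli} \textbf{15}, 40--68.

\bibitem[D\"umbgen et~al.(2011)]{DSS2011}
L.~D\"umbgen, R.~Samworth and D.~Schuhmacher (2011). Approximation by log-concave distributions, with applications to regression. \textit{Ann. Statist.} \textbf{39}, 702--730.

\bibitem[D\"umbgen et~al.(2013)]{DSS2013}
L.~D\"umbgen, R.~J. Samworth and D.~Schuhmacher (2013). Stochastic search for semiparametric linear regression models. \textit{IMS Collections} \textbf{9}, 78--90. arXiv:1106.3520.

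\bibitem[Hoeffding(1952)]{H1952}
W.~Hoeffding (1952). The large-sample power of tests based on permutations of observations. \textit{Ann. Math. Statist.} \textbf{23}, 169--192.

\bibitem[Ibragimov and Has'minskii(1981)]{IH1981}
I.~A. Ibragimov and R.~Z. Has'minskii (1981). \textit{Statistical Estimation: Asymptotic Theory.} Springer, New York.

\bibitem[Jaeckel(1972)]{J1972}
L.~A. Jaeckel (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \textit{Ann. Math. Statist.} \textbf{43}, 1449--1458.

\bibitem[Koenker and Mizera(2010)]{KM2010}
R.~Koenker and I.~Mizera (2010). Quasi-concave density estimation. \textit{Ann. Statist.} \textbf{38}, 2998--3027.

\bibitem[Lov\'asz and Vempala(2007)]{LV2007}
L.~Lov\'asz and S.~Vempala (2007). The geometry of logconcave functions and sampling algorithms. \textit{Random Structures Algorithms} \textbf{30}, 307--358.

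\bibitem[Mason and Newton(1992)]{MN1992}
D.~M. Mason and M.~A. Newton (1992). A rank statistics approach to the consistency of a general bootstrap. \textit{Ann. Statist.} \textbf{20}, 1611--1624.

\bibitem[Maurey(1979)]{M1979}
B.~Maurey (1979). Construction de suites sym\'etriques. \textit{C. R. Acad. Sci. Paris S\'er. A} \textbf{288}, 679--681.

\bibitem[Pr{\ae}stgaard and Wellner(1993)]{PW1993}
J.~Pr{\ae}stgaard and J.~A. Wellner (1993). Exchangeably weighted bootstraps of the general empirical process. \textit{Ann. Probab.} \textbf{21}, 2053--2086.

\bibitem[Samworth(2018)]{S2018}
R.~J. Samworth (2018). Recent progress in log-concave density estimation. \textit{Statist. Sci.} \textbf{33}, 493--509.

\bibitem[Wu(1986)]{W1986}
C.~F.~J. Wu (1986). Jackknife, bootstrap and other resampling methods in regression analysis. \textit{Ann. Statist.} \textbf{14}, 1261--1295.

\end{thebibliography}

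\end{document}
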